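# Sharp Learning Rates for Brownian Kernel Machines with Learned Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Many prediction methods fit a kernel machine and learn, from the same sample, the features on which the kernel acts. Sharp guarantees have been lacking when the kernel has a kink on the diagonal, as the Brownian and Laplace kernels do. For the Brownian kernel neural networks of Follain and Bach, the best known rate with $n$ samples in dimension $d$ is $\min\{(d/n)^{1/2},n^{-1/6}\}$, up to logarithms.

We prove that the minimax rate for Lipschitz losses is $\min(d,n)^{1/4}/\sqrt n$, up to absolute constants, for all $n$ and $d$. The same rate holds for Laplace kernel machines with a learned metric. We also determine the rate for $\ell_1$-constrained directions and, when $d$ is at least a power of $n$, the rates for every depth and for the squared loss. The dimension-free rate for the squared loss is $n^{-1/3}$. A spline version of the network attains it, while the original penalized estimator cannot beat $n^{-1/4}$ at any fixed penalty level.

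## 1 Introduction

A kernel machine with a fixed bounded kernel and a norm constraint generalizes at rate $n^{-1/2}$ in every dimension. In practice the kernel is often applied to features that are themselves fitted to the data. We ask what this costs for the Brownian kernel
$$k(a,b)=\tfrac12\big(|a|+|b|-|a-b|\big),\qquad a,b\in\mathbb R .$$
The unit ball of its reproducing kernel Hilbert space (RKHS) is
$$\mathcal B=\Big\{g \text{ absolutely continuous}:\ g(0)=0,\ \int g'(a)^2\,da\le1\Big\}.$$

For a class $\mathcal H$ of real-valued features, write $\mathcal B\circ\mathcal H=\{g\circ h: g\in\mathcal B,\ h\in\mathcal H\}$. Given points $x_1,\dots,x_n$ and independent standard Gaussians $\xi_i$, the Gaussian complexity of a class $\mathcal C$ is
$$\widehat G(\mathcal C)=\frac1n\,\mathbb E\sup_{f\in\mathcal C}\sum_{i=1}^n\xi_if(x_i).$$

Follain and Bach (2025) introduced the convex hull of $\mathcal B\circ\mathcal H$, with $\mathcal H$ linear, as a model of feature learning. They bounded its complexity and excess risk by the smaller of $\sqrt{d\log n/n}$ and $n^{-1/6}$. To our knowledge, neither exponent has since been improved or shown to be optimal. We prove that the exact order is
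$$\rho(n,d):=\frac{\min(d,n)^{1/4}}{\sqrt n}.\tag{1.1}$$
The sample size for accuracy $\varepsilon$ is therefore of order $\min\{\sqrt d\,\varepsilon^{-2},\varepsilon^{-4}\}$, in place of $\min\{d\,\varepsilon^{-2},\varepsilon^{-6}\}$.

Our starting point is an idea of Ni and Huo (2024). A quadratic statistic built from a Lipschitz kernel can be controlled, uniformly over a feature class, by the Gaussian complexity of the features. Here the reproducing property gives
$$\Big(\sup_{g\in\mathcal B}\sum_i\xi_ig(h(x_i))\Big)^2=\sum_{i,j}\xi_i\xi_j\,k\big(h(x_i),h(x_j)\big).\tag{1.2}$$
The functions $g$ on the left are only $1/2$-Hölder, but the kernel on the right is Lipschitz. We combine this observation with a multiscale refinement and matching constructions, and apply it to four problems.

1. *Brownian kernel neural networks.* The minimax rate is (1.1) for Euclidean directions, and $\min\{1,(\log(1+d/n)/n)^{1/4}\}$ for $\ell_1$ directions.
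2. *Laplace kernels with a learned metric.* The minimax rate is again (1.1), although the metric has order $d^2$ parameters.
3. *Deep Brownian networks.* In high dimension each added layer takes a square root of the rate.
4. *Least squares.* The minimax rate changes form at $d=n^{2/3}$. Beyond this point, penalized least squares with a fixed penalty level is suboptimal.

Section 2 defines the models and Section 3 reviews earlier bounds. Section 4 states the main inequalities, which Sections 5 and 6 apply. Section 7 compares other approaches and Section 8 concludes. Proofs are in Appendix A. Throughout, $n\ge2$, the letters $c,C$ denote positive absolute constants, and suprema are assumed measurable.

## 2 Motivation

### 2.1 Definition of worst-case complexity and minimax risk

For a class $\mathcal C$ on a domain $\mathcal X$, let $G_n(\mathcal C)$ be the supremum of $\mathbb E\widehat G(\mathcal C)$ over i.i.d. samples from laws on $\mathcal X$. The minimax excess risk for the absolute loss is
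$$M_n(\mathcal C)=\inf_{\hat f}\sup_P\Big\{\mathbb E|Y-\hat f(X)|-\inf_{f\in\mathcal C}\mathbb E|Y-f(X)|\Big\}.$$
Here $P$ ranges over laws on $\mathcal X\times[-1,1]$. The estimator $\hat f$ uses $n$ samples and need not belong to $\mathcal C$.

For any loss that is 1-Lipschitz in the prediction, the standard symmetrization and contraction inequalities (Ledoux and Talagrand, 1991) give
$$\mathbb E\big[\text{excess risk of empirical risk minimization over }\mathcal C\big]\le\sqrt{2\pi}\,\mathbb E\widehat G(\mathcal C).\tag{2.1}$$
In particular $M_n\le\sqrt{2\pi}\,G_n$. It thus suffices to bound $G_n$ from above and $M_n$ from below.

### 2.2 Brownian kernel neural networks

Follain and Bach fit functions $\int g_w(w^\top x)\,d\mu(w)$ with the penalty $\int\|g_w\|\,d\mu(w)$. Both the probability measure $\mu$ on directions and the RKHS functions $g_w$ are learned. For $p\in\{1,2\}$, the unit ball of this penalty is
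$$\mathcal F^{(p)}=\overline{\operatorname{conv}}\{x\mapsto g(w^\top x):\ g\in\mathcal B,\ \|w\|_p\le1\},$$
with closure under locally uniform convergence. We write $\Omega$ for its gauge and abbreviate $\mathcal F=\mathcal F^{(2)}$.

For $G_n$ and $M_n$, the domain is the unit ball of the dual norm $\|\cdot\|_*$. We omit the intercept of the original model. An intercept in $[-1,1]$ adds at most $n^{-1/2}$ to the complexity.

### 2.3 Laplace kernels with a learned metric

Recursive feature machines (Radhakrishnan et al., 2024) fit a matrix $A\succeq0$ together with a function in the RKHS of $\exp(-\|x-x'\|_A)$, where $\|z\|_A^2=z^\top Az$. We normalize by $\operatorname{tr}A\le1$, and let $\mathcal L$ be the union of the unit balls of these spaces. The domain is the Euclidean unit ball.

### 2.4 Deep Brownian networks

Stacking Brownian layers gives
$$\mathcal F_1=\mathcal F,\qquad \mathcal F_{L+1}=\overline{\operatorname{conv}}(\mathcal B\circ\mathcal F_L).$$
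Recursions of this kind are studied by Mohammadigohari et al. (2026) as Brownian kernel ladders. We allow every layer to be learned from the sample.

## 3 Existing bounds and their limitation

### 3.1 Follain and Bach (2025) and subsequent work

Theorem 12 of Follain and Bach states that
$$\mathbb E\widehat G(\mathcal F^{(p)})\le8\sqrt{d\log(n+1)/n}\,\sqrt{\mathbb E\|X\|_*}.$$
Their Theorem 14 gives order $n^{-1/6}$ for bounded data, with logarithmic dependence on $d$ when $p=1$. Its proof approximates $\mathcal B$ by Lipschitz functions.

Mohammadigohari and Mücke (2026) study Brownian heads on ReLU features. Their bounds scale as $\sqrt{V/n}$, where $V$ is a VC dimension associated with the features. Mohammadigohari et al. (2026, Theorem 3) obtain an $n^{-1/2}$ bound for a finite family of ladders fixed independently of the sample.

### 3.2 General bounds for learning the kernel

Srebro and Ben-David (2006) bound the estimation error through the pseudo-dimension of the kernel family. Ying and Campbell (2010) use Rademacher chaos, the analogue of (1.2) with random signs, and bound it by an entropy integral. Maurer (2016) gives a chain rule for the Gaussian complexity of a composition whose outer functions are Lipschitz.

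### 3.3 Maurer and Pontil (2019) and Ni and Huo (2024)

Maurer and Pontil bound the uniform deviation of a nonlinear statistic by the Gaussian complexity of the features. They assume Lipschitz conditions on its first and second differences. Ni and Huo extend this to two-sample statistics and verify the conditions for bounded Lipschitz kernels. Their examples include the distance-induced kernel, which on the real line is $k$.

### 3.4 Need of a new inequality

Three obstacles separate these results from (1.1).

1. *The outer functions are not Lipschitz.* Contraction and the chain rule do not apply to $\mathcal B$.
2. *Parameter counting ignores scale.* Linear features can separate $d$ unit vectors in every pattern, but only with margin $d^{-1/2}$. Across that margin, a function in $\mathcal B$ changes by at most order $d^{-1/4}$.
3. *The deviation bounds stop at $n^{-1/2}$.* The bounds of Section 3.3 are at best of this order. After the square root in (1.2), they cannot go below $n^{-1/4}$.

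## 4 Main result: Uniform inequalities for the Brownian kernel statistic

### 4.1 Main result

Equip functions on $x_1,\dots,x_n$ with the norm $\frac1n\sum_i|h(x_i)|$. Let $r_0$ be the supremum of this norm over $\mathcal H$. For $j\ge1$, let $r_j$ be the infimum of the radii at which $2^{2^j}$ balls, with arbitrary centers, cover $\mathcal H$. The sequence $(r_j)$ is nonincreasing.

**Theorem 4.1.** *Suppose $r_0<\infty$.*

*(a) We have*
$$\widehat G(\mathcal B\circ\mathcal H)^2\le2\sqrt2\,\widehat G(\mathcal H)+\frac{r_0}n .$$
*If $\mathcal H=-\mathcal H$, then $\widehat G(\mathcal B\circ\mathcal H)^2\le5\,\widehat G(\mathcal H)$.*

*(b) We have*
$$\widehat G(\mathcal B\circ\mathcal H)\le\min\Big\{\sqrt{r_0},\ \frac5{\sqrt n}\sum_{j=0}^{\lfloor\log_2n\rfloor}\sqrt{2^jr_j}\Big\}.$$

Part (a) carries out the principle of Ni and Huo for the statistic (1.2). It has no dependence on dimension and can be iterated. Part (b) treats the same statistic one scale at a time, which is needed when $d<n$. The proof is in Section A.2.

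### 4.2 Discussion: Sharpness for general feature classes

Say that a class *shatters* $x_1,\dots,x_N$ *at scale* $\gamma$ if, for every $\sigma\in\{\pm1\}^N$, it contains an $f$ with $f(x_j)=\gamma\sigma_j$ for all $j$. Let $\gamma_N$ be the supremum of the scales at which $\mathcal H$ shatters some $N$ points, and put
$$\Gamma_n=\max_{1\le N\le n}N\gamma_N .$$
This one number determines the cost of learning the features, up to logarithms.

**Theorem 4.2.** *Let $\mathcal H$ be convex and symmetric, with $\sup_{h,x}|h(x)|=1$. Then*
$$c\sqrt{\frac{\Gamma_n}n}\le M_n(\mathcal B\circ\mathcal H)\le\sqrt{2\pi}\,G_n(\mathcal B\circ\mathcal H)\le C\sqrt{\frac{\Gamma_n}n}\,\log^{3/2}n .$$

The proof is in Section A.3.

## 5 Application of the main result to the three models

### 5.1 Brownian kernel neural networks

Put $\rho_2=\rho(n,d)$ and $\rho_1=\min\{1,(\log(1+d/n)/n)^{1/4}\}$.

**Theorem 5.1.** *Let $p\in\{1,2\}$. For all $x_1,\dots,x_n\in\mathbb R^d$,*
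$$\widehat G(\mathcal F^{(p)})\le C\rho_p\Big(\frac1n\sum_i\|x_i\|_*\Big)^{1/2}.\tag{5.1}$$
*Moreover, for all $n$ and $d$,*
$$c\,\rho_p\le M_n(\mathcal F^{(p)})\le\sqrt{2\pi}\,G_n(\mathcal F^{(p)})\le C\rho_p .$$

By Jensen's inequality, (5.1) gives $\mathbb E\widehat G(\mathcal F^{(p)})\le C\rho_p\sqrt{\mathbb E\|X\|_*}$. Both rates of Follain and Bach are thus improved under a first moment assumption alone. The proof is in Section A.4.

### 5.2 Laplace kernels with a learned metric

**Corollary 5.2.** *For all $n$ and $d$,*
$$\frac{\rho(n,d)}{32}\le M_n(\mathcal L)\le\sqrt{2\pi}\,G_n(\mathcal L)\le C\rho(n,d).$$

Compared with a fixed kernel, learning the whole metric costs a factor of order $\min(d,n)^{1/4}$. The lower bound already holds for metrics of rank one. The proof is in Section A.5.

### 5.3 Deep Brownian networks

The lower bounds here require shattering many more than $d$ points. Our construction loses a factor $\tau=\tau(n,d)$, defined as follows.

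If $d\ge n$, set $\tau=1$. Otherwise let $q$ be the least positive integer with $\lfloor d/(2q)\rfloor^q\ge n^3$, and set $\tau=q^{-3/4}$. If no such integer exists, set $\tau=0$. Two cases are of interest.

- If $d\ge n^\kappa$ for a fixed $\kappa>0$ and $n$ is large, then $q\le\lceil6/\kappa\rceil$. So $\tau$ is bounded below by a constant depending only on $\kappa$.
- If $d\ge4\lceil3\log_2n\rceil$, then $q\le\lceil3\log_2n\rceil$. So $\tau\ge c(\log n)^{-3/4}$.

**Theorem 5.3.** *For all $n$, $d$ and $L\ge1$, with $\rho=\rho(n,d)$ and constants independent of $L$,*
$$c\,(\tau\rho)^{2^{1-L}}\le M_n(\mathcal F_L)\le\sqrt{2\pi}\,G_n(\mathcal F_L)\le C\rho^{\,2^{1-L}} .$$

For $d\ge n$ the rate is $n^{-1/2^{L+1}}$. In that regime the minimax risk tends to zero if and only if $\log_2\log n-L\to\infty$. The $n^{-1/2}$ rate for layers fixed in advance therefore does not survive when the layers are learned. The proof is in Section A.6.

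## 6 Applications to empirical estimators

### 6.1 The penalized estimator with a Lipschitz loss

Let $R$ and $\widehat R$ denote the population and empirical risks. The estimator of Follain and Bach is a minimizer $\hat f_\lambda$ of $\widehat R(f)+\lambda\Omega(f)$. It attains the optimal rate without knowing the norm of the target.

**Corollary 6.1.** *Let $p\in\{1,2\}$ and $\|X\|_*\le1$. Let the loss be integrable, and convex and 1-Lipschitz in the prediction. Suppose $R$ is minimized over $\{\Omega<\infty\}$ at $f^*$, with $\Omega(f^*)\le D$ for some $D>0$. If*
$$\lambda\ge C\Big(\rho_p+\sqrt{\log(1/\delta)/n}\Big),$$
*then $R(\hat f_\lambda)-R(f^*)\le2\lambda D$ with probability at least $1-\delta$.*

The proof is in Section A.7.

### 6.2 Least squares

Let $\mathcal P$ be the set of laws with $\|X\|_2\le1$, $|Y|\le1$, and $\mathbb E[Y\mid X]=f^*(X)$ for some $f^*\in\mathcal F$. Define
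$$\mathcal E(\hat f)=\sup_{P\in\mathcal P}\mathbb E\|\hat f-f^*\|_{L_2(P)}^2,\qquad \rho_{\rm sq}=\min\{\rho(n,d),\,n^{-1/3}\}.$$

Let $\mathcal B_m\subset\mathcal B$ consist of the functions that are linear between consecutive points of $m^{-1}\mathbb Z$ and have zero derivative outside $[-1,1]$. Define $\mathcal S_m$ like $\mathcal F$, with $\mathcal B_m$ in place of $\mathcal B$.

**Theorem 6.2.** *Least squares over $\mathcal S_m$ with $m=\lceil1/\rho_{\rm sq}\rceil$ satisfies $\mathcal E(\hat f)\le C\rho_{\rm sq}$. Conversely, every estimator satisfies*
$$\mathcal E(\hat f)\ge\begin{cases}c\,\rho_{\rm sq},&d\ge n^{2/3},\\ c\,\tau^2\rho_{\rm sq},&d<n^{2/3}.\end{cases}$$

The original estimator falls short of this rate when $d$ is much larger than $n^{2/3}$.

**Proposition 6.3.** *Let $d\ge n^{2/3}$ and use the squared loss. For every deterministic $\lambda>0$, possibly depending on $n$ and $d$,*
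$$\mathcal E(\hat f_\lambda)\ge\rho(n,d)/32 .$$

For $d\ge n$, restricting each neuron to order $n^{1/3}$ knots thus gives risk of order $n^{-1/3}$, while no fixed penalty level beats $n^{-1/4}$. Birgé and Massart (1993) showed that empirical risk minimization can be suboptimal on large classes. Here a similar effect occurs in a norm-bounded network. The proofs are in Sections A.8 and A.9.

## 7 Alternative approaches and advantages of our choice

### 7.1 Direct use of the two-sample inequality

Random signs split a sample into two groups, and (1.2) then resembles an energy distance between the groups. One could start from the energy distance bound of Ni and Huo instead of Theorem 4.1(a). That bound requires bounded features and has an additive term of order $n^{-1/2}$. The form in Theorem 4.1(a) is homogeneous in the features and iterates without accumulating constants.

### 7.2 Approximation by splines

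One can also follow the approximation strategy of Follain and Bach. For data in the unit ball, the estimates in Section A.8 give $\widehat G(\mathcal F)\le m^{-1/2}+4\sqrt{m/n}$. This is of order $n^{-1/4}$ when $m$ is of order $\sqrt n$. It yields neither the factor $d^{1/4}$ nor the first moment bound (5.1).

## 8 Conclusion

We determined the minimax rates of Brownian kernel neural networks and of Laplace kernel machines with a learned metric, for Lipschitz losses and all $n$ and $d$.

For deeper networks and for the squared loss, our bounds match up to constants when $d$ is at least a fixed power of $n$. They match up to logarithms when $d\ge C\log n$. For smaller $d$, those two rates remain undetermined. Proposition 6.3 does not cover data-dependent penalty levels, and we make no claim about the cost of computing the estimators.

## Appendix A. Technical proofs

### A.1 Preliminary results

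We use the following known facts. For the first two, see Ledoux and Talagrand (1991, Chapter 3).

- **Sudakov–Fernique.** If centered Gaussian processes satisfy $\mathbb E(Z_s-Z_t)^2\le\mathbb E(Z'_s-Z'_t)^2$ for all $s,t$, then $\mathbb E\sup Z\le\mathbb E\sup Z'$.
- **Sudakov.** For $m\ge1$, a bounded set $T\subset\mathbb R^d$ is covered by $2^m$ Euclidean balls of radius $Cm^{-1/2}\,\mathbb E\sup_{t\in T}\xi^\top t$.
- **Maurey; Carl and Pajor (1988).** For $1\le m\le2d$, the absolutely convex hull of $d$ vectors in a Euclidean unit ball is covered by $2^m$ balls of radius $C\sqrt{\log(1+d/m)/m}$.
- **Mendelson and Vershynin (2003).** There are absolute constants $K\ge2$ and $c_0>0$ with the following property. For any probability measure $\mu$ and $0<t<1$, a class bounded by 1 is covered by $(2/t)^{K\operatorname{fat}(c_0t)}$ balls of radius $t$ in $L_2(\mu)$. Here $\operatorname{fat}(\gamma)$ is the largest number of points $x_j$ admitting levels $s_j$ such that every sign pattern $\sigma$ has an $h_\sigma$ with $\sigma_j(h_\sigma(x_j)-s_j)\ge\gamma$ for all $j$.

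Hölder's inequality gives
$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}.\tag{A.1}$$

**Lemma A.1.** *(i) Suppose the restriction of $\mathcal C$ to $x_1,\dots,x_N$ is compact and convex, and $\sup_{f\in\mathcal C}\sum_ja_jf(x_j)\ge\gamma\|a\|_1$ for all $a\in\mathbb R^N$. Then $\mathcal C$ shatters these points at scale $\gamma$.*

*(ii) If $\mathcal H$ shatters a set at scale $\gamma>0$, then $\mathcal B\circ\mathcal H$ shatters it at scale $\sqrt{\gamma/2}$.*

*Proof.* In (i), the support function of the restriction dominates that of $[-\gamma,\gamma]^N$, so the restriction contains this cube. For (ii), compose with $g(a)=\max\{-\gamma,\min\{a,\gamma\}\}/\sqrt{2\gamma}$, which lies in $\mathcal B$. ∎

The next lemma is Assouad's method (Tsybakov, 2009).

**Lemma A.2.** *If $\mathcal C$ shatters $N$ points at scale $\gamma\in(0,1]$, then*
$$M_n(\mathcal C)\ge\frac\gamma{16}\min\{1,\sqrt{N/n}\}.$$
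*If moreover $\mathcal C=\mathcal F$ and $N\le n$, then every estimator has $\mathcal E(\hat f)\ge\frac14\min\{\gamma^2,N/(16n)\}$.*

*Proof.* Draw $\sigma$ uniformly from $\{\pm1\}^N$ and let $X$ be uniform on the points. Given $X=x_j$, let $Z\in\{\pm1\}$ have mean $\eta\sigma_j$, where $\eta\le\frac14\min\{1,\sqrt{N/n}\}$.

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of their samples is
$$\frac nN\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{3n\eta^2}N\le\frac3{16}.$$
By Pinsker's inequality their total variation distance is below $1/2$. Hence $\Pr(\sigma_j\hat f(x_j)\le0)\ge1/4$ for every estimator and every $j$.

For the absolute loss, take $Y=\gamma Z$ and the largest allowed $\eta$. The Bayes predictor $x_j\mapsto\gamma\sigma_j$ is realized in $\mathcal C$. The event $\sigma_j\hat f(x_j)\le0$ costs at least $\eta\gamma$ at $x_j$.

For the squared loss, take $Y=Z$ and $\eta=\min\{\gamma,\frac14\sqrt{N/n}\}$. The regression function is realized in $\mathcal F$, and the same event costs at least $\eta^2$. Averaging over $j$ proves both claims. ∎

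The following construction combines the row-switching argument of the Gale–Berlekamp game with a fourth moment estimate for parities.

**Lemma A.3.** *(i) If $N\le d$, then $\mathcal F$ shatters the basis vectors $e_1,\dots,e_N$ at scale $N^{-1/4}/2$.*

*(ii) For every $N\le n$, the class $\mathcal F$ shatters some $N$ points of the unit ball at scale $\tau(n,d)\,\rho(N,d)/12$.*

*Proof.* (i) For $S\subset\{1,\dots,N\}$, take $w=N^{-1/2}\sum_{j\in S}e_j$ and $g(a)=N^{1/4}\min\{a_+,N^{-1/2}\}$. Then $g\in\mathcal B$ and $g(w^\top e_j)=N^{-1/4}\mathbf 1_{j\in S}$. Take half the difference of the functions for $S$ and its complement.

(ii) By (i), we may assume that $N>d$ and that $q$ exists. Then $d\ge4$. Put
$$m_0=\lfloor d/2\rfloor,\qquad m=\lfloor d/(2q)\rfloor,\qquad J=\lceil N/m_0\rceil\le\min\{n,4N/d\}.$$

*Choice of parities.* There are $m^q\ge J^3$ vectors in $\{0,1\}^{qm}$ with exactly one nonzero entry in each of $q$ blocks of length $m$. Choose $z_1,\dots,z_J$ among them greedily. At each step avoid the earlier vectors and all sums modulo 2 of three earlier vectors. Fewer than $J^3$ vectors are excluded, so the choice is possible.

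No two, and no four, distinct $z_l$ sum to zero modulo 2. Let $v$ be uniform on $\{0,1\}^{qm}$ and put $\chi_l(v)=(-1)^{v^\top z_l}$. Then $\sum_lb_l\chi_l(v)$ has second moment $\|b\|_2^2$ and fourth moment at most $3\|b\|_2^4$. By (A.1),
$$\mathbb E_v\Big|\sum_lb_l\chi_l(v)\Big|\ge\frac{\|b\|_2}{\sqrt3}\ge\frac{\|b\|_1}{\sqrt{3J}}.\tag{A.2}$$

*Realizing the parities.* For $i\le m_0$ and $l\le J$, let $x_{il}=(e_i,z_l)/\sqrt{q+1}$, padded with zeros. These are at least $N$ unit vectors in $\mathbb R^d$. For $u\in\{0,1\}^{m_0}$, the vector $w=(u,v)/\sqrt d$ has norm at most 1, and
$$w^\top x_{il}=\Delta\,(u_i+v^\top z_l),\qquad\Delta=((q+1)d)^{-1/2}.$$

Put $\beta=(q+1)^{-3/4}d^{-1/4}$. Let $g$ interpolate linearly the values $g(j\Delta)=\beta\,(j\bmod2)$ for $0\le j\le q+1$, with zero derivative elsewhere. Then $\int g'^2=(q+1)\beta^2/\Delta=1$. Half the difference of the functions for $\mathbf 1-u$ and $u$ belongs to $\mathcal F$. Its value at $x_{il}$ is $\frac\beta2(-1)^{u_i}\chi_l(v)$.

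*Shattering.* For any array $a$, optimize over $u$, average over $v$, and apply (A.2):
$$\sup_{f\in\mathcal F}\sum_{i,l}a_{il}f(x_{il})\ge\frac\beta2\sum_i\mathbb E_v\Big|\sum_la_{il}\chi_l(v)\Big|\ge\frac\beta{2\sqrt{3J}}\|a\|_1 .$$
Since $q+1\le2q$ and $J\le4N/d$, the coefficient is at least $q^{-3/4}d^{1/4}/(12\sqrt N)$. Apply Lemma A.1(i). ∎

### A.2 Proof of Theorem 4.1

Let $T=\{(h(x_i))_{i\le n}:h\in\mathcal H\}$ and $K_t=(k(t_i,t_j))_{i,j}$. By (1.2),
$$n\,\widehat G(\mathcal B\circ\mathcal H)=\mathbb E\sup_{t\in T}\sqrt{\xi^\top K_t\xi}.$$

**Part (a).** Since $k(a,b)=\max\{0,\min(a,b),\min(-a,-b)\}$, we have
$$|k(a,b)-k(a',b')|\le\max\{|a-a'|,|b-b'|\}.$$
Therefore
$$\|K_t-K_{t'}\|_F\le\sqrt{2n}\,\|t-t'\|_2.\tag{A.3}$$

Let $\xi'$ be an independent copy of $\xi$. Then $\mathbb E\,\xi'^\top K_t\xi'=\|t\|_1\le nr_0$. We use the standard Gaussian decoupling: $\zeta=(\xi+\xi')/\sqrt2$ and $\zeta'=(\xi-\xi')/\sqrt2$ are independent standard Gaussian vectors. By Jensen's inequality,
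$$\mathbb E\sup_t\xi^\top K_t\xi\le nr_0+\mathbb E\sup_t\big(\xi^\top K_t\xi-\xi'^\top K_t\xi'\big)=nr_0+2\,\mathbb E\sup_t\zeta^\top K_t\zeta'.$$

Given $\zeta'$, the map $t\mapsto K_t\zeta'$ is $\sqrt{2n}\,\|\zeta'\|_2$-Lipschitz by (A.3). Sudakov–Fernique and $\mathbb E\|\zeta'\|_2\le\sqrt n$ bound the last expectation by $\sqrt2\,n^2\,\widehat G(\mathcal H)$. Another application of Jensen's inequality gives the first claim.

If $\mathcal H$ is symmetric, then
$$\widehat G(\mathcal H)\ge\frac1n\sup_t\mathbb E|\xi^\top t|\ge\sqrt{\frac2{\pi n}}\,r_0 .$$
The second claim follows because $2\sqrt2+\sqrt{\pi/2}<5$.

**Part (b).** We use Dudley's chaining. See Krahmer, Mendelson and Rauhut (2014) for general bounds on suprema of this form. Put
$$D(t,t')=\Big\|\sum_i\xi_i\big(k(t_i,\cdot)-k(t_i',\cdot)\big)\Big\|,$$
with the RKHS norm. Then $D(t,0)^2=\xi^\top K_t\xi$. Since $\|k(a,\cdot)-k(b,\cdot)\|^2=|a-b|$, Cauchy–Schwarz gives
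$$D(t,t')\le\|\xi\|_2\,\|t-t'\|_1^{1/2}.\tag{A.4}$$
Taking $t'=0$ proves the bound $\sqrt{r_0}$.

The variable $D(t,t')^2$ is a nonnegative combination of squared standard Gaussians, with weights summing to $\|t-t'\|_1$. By convexity, $\mathbb E\exp(D(t,t')^2/(4s))\le\sqrt2$ whenever $\|t-t'\|_1\le s$. For any $N$ such pairs, it follows that
$$\mathbb E\max D(t,t')\le\sqrt{4s\log(\sqrt2N)}.\tag{A.5}$$

Let $J=\lfloor\log_2n\rfloor$ and $\pi_0t=0$. For $1\le j\le J$, let $\pi_jt$ be the nearest center in a cover defining $r_j$. If the infimum is not attained, enlarge the radii slightly and pass to the limit.

There are at most $2^{2^{j+1}}$ pairs $(\pi_jt,\pi_{j-1}t)$, each at $\ell_1$ distance at most $2nr_{j-1}$. By (A.5),
$$\mathbb E\sup_tD(\pi_jt,\pi_{j-1}t)\le\sqrt{8nr_{j-1}\big(2^{j+1}+\tfrac12\big)\log2}\le5\sqrt{n\,2^{j-1}r_{j-1}}.$$
By (A.4) and $n<2^{J+1}$,
$$\mathbb E\sup_tD(t,\pi_Jt)\le n\sqrt{r_J}\le\sqrt{2n\,2^Jr_J}.$$
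Sum these bounds using the triangle inequality, and divide by $n$. ∎

### A.3 Proof of Theorem 4.2

Lemmas A.1(ii) and A.2 give $M_n(\mathcal B\circ\mathcal H)\ge\frac1{16}\sqrt{N\gamma_N/(2n)}$ for every $N\le n$. This is the lower bound.

For the upper bound, suppose $\operatorname{fat}(\gamma)\ge N$. The functions $(h_\sigma-h_{-\sigma})/2$ lie in $\mathcal H$, and their convex hull satisfies the hypothesis of Lemma A.1(i). Thus $\gamma_N\ge\gamma$.

Note that $\Gamma_n\ge\gamma_1=1\ge r_0$. For $1\le j\le\log_2n$, put
$$N=1+\Big\lfloor\frac{2^j}{K\log_2(2n)}\Big\rfloor\le n,\qquad t=\max\Big\{\frac{2\gamma_N}{c_0},\frac1n\Big\}.$$
If $t<1$, then $\operatorname{fat}(c_0t)\le N-1$. The Mendelson–Vershynin theorem gives an empirical $L_2$ cover, and hence an $L_1$ cover, of radius $t$ and size at most $(2n)^{K(N-1)}\le2^{2^j}$. If $t\ge1$, one ball suffices.

In either case $r_j\le t\le C\,2^{-j}\Gamma_n\log n$. Each of the at most $\log_2(2n)$ terms in Theorem 4.1(b) is therefore at most $C\sqrt{\Gamma_n\log n}$. ∎

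### A.4 Proof of Theorem 5.1

**Upper bound.** Taking closed convex hulls does not change $\widehat G$. We therefore apply Theorem 4.1(b) to the linear class.

Let $\nu=\frac1n\sum_i\|x_i\|_*$, which we may assume positive. For nonzero $x_i$, put $\bar x_i=x_i/\|x_i\|_*$ and $\omega_i=\|x_i\|_*/(n\nu)$. Let $B=(\sum_i\omega_i\bar x_i\bar x_i^\top)^{1/2}$. The weights $\omega_i$ sum to one, so
$$\frac1n\sum_i|w^\top x_i|=\nu\sum_i\omega_i|w^\top\bar x_i|\le\nu\|Bw\|_2 .$$
It suffices to cover $\{Bw:\|w\|_p\le1\}$ in Euclidean norm. The centers can be projected onto the range of $B$.

If $p=2$, then $\operatorname{tr}B^2=1$, so $\mathbb E\|B\xi\|_2\le1$. If $p=1$, every column of $B$ has Euclidean norm at most 1. For $2^j\le2d$, the Sudakov and Carl–Pajor bounds, together with $r_0\le\nu$, give
$$r_j\le C\nu\,2^{-j/2}\quad(p=2),\qquad r_j\le C\nu\sqrt{2^{-j}\log(1+d/2^j)}\quad(p=1).$$

Let $m=\min(n,2d)$. For $p=2$, the terms with $2^j\le m$ contribute at most $C\sqrt\nu\,m^{1/4}$ to $\sum_j\sqrt{2^jr_j}$. For $p=1$ they contribute at most
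$$C\sqrt\nu\,\big(m\log(1+d/m)\big)^{1/4}\le C\sqrt\nu\,\big(n\log(1+d/n)\big)^{1/4}.$$
To sum this second series, use $\log(1+d/2^j)\le\log(1+d/m)+\log(m/2^j)$ and $d/m\ge1/2$.

Terms with $2^j>2d$ occur only if $n>2d$. For these, start from the cover at the level $j_0$ with $d<2^{j_0}\le2d$. Its Euclidean radius is at most $Cd^{-1/2}$.

For $\theta\le1$, a ball in dimension at most $d$ is covered by $(3/\theta)^d$ balls of $\theta$ times its radius. Subdividing each ball into at most $2^{2^{j-1}}$ balls gives
$$r_j\le C\nu\,d^{-1/2}\,2^{-2^{j-1}/d}.$$
These terms contribute at most $C\sqrt\nu\,d^{1/4}$. When $n>2d$, this is at most $C\sqrt{\nu n}\,\rho_p$ for both values of $p$. Together with the bound $\sqrt{r_0}\le\sqrt\nu$, this proves (5.1).

**Lower bound for $p=2$.** Apply Lemmas A.3(i) and A.2 with $N=\min(d,n)$. They give $M_n(\mathcal F)\ge\rho(n,d)/32$.

**Lower bound for $p=1$.** Let $a,s$ be positive integers with $64a2^s\le d$. Draw $J=64a$ independent uniform vectors $v_j\in\{\pm1\}^a$. Symmetrization and contraction give
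$$\mathbb E\sup_{\|b\|_2\le1}\Big\{\mathbb E|b^\top v_1|-\frac1J\sum_j|b^\top v_j|\Big\}\le2\sqrt{a/J}=\frac14 .$$
By (A.1), $\mathbb E|b^\top v_1|\ge\|b\|_2/\sqrt3$. Some realization therefore satisfies $\frac1J\sum_j|b^\top v_j|\ge\|b\|_2/4$ for all $b$.

Form a matrix with $as$ rows whose columns are $(\sigma_1v_j,\dots,\sigma_sv_j)$, for $j\le J$ and $\sigma\in\{\pm1\}^s$. Pad it with zero columns and use its rows as points of $[-1,1]^d$. For $b=(b_1,\dots,b_s)\in(\mathbb R^a)^s$, the largest inner product of $b$ with a column is at least
$$\frac1J\sum_j\sum_l|b_l^\top v_j|\ge\frac{\|b\|_1}{4\sqrt a}.$$
By Lemma A.1(i), the linear class shatters the $as$ points at scale $1/(4\sqrt a)$. Lemmas A.1(ii) and A.2 then give
$$M_n(\mathcal F^{(1)})\ge c\,a^{-1/4}\min\{1,\sqrt{as/n}\}.$$

We have $\rho_1\le d^{1/4}/\sqrt n$ always. There are three cases.

- If $d>128n$, take $s=\lfloor\log_2(d/(64n))\rfloor$ and $a=\lceil n/s\rceil$. The bound is at least $c\min\{1,s/n\}^{1/4}\ge c\rho_1$.
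- If $128\le d\le128n$, take $s=1$ and $a=\lfloor d/128\rfloor$. The bound is at least $c\,d^{1/4}/\sqrt n\ge c\rho_1$.
- If $d<128$, the single point $e_1$ is shattered at scale 1. Lemma A.2 gives $M_n\ge c/\sqrt n\ge c\rho_1$. ∎

### A.5 Proof of Corollary 5.2

**Upper bound.** Let $\psi_A$ be the feature map of the Laplace kernel. Put $x_0=0$ and $\xi_0=-\sum_{i\ge1}\xi_i$. Since $\|\psi_A(0)\|=1$,
$$\Big\|\sum_{i\ge1}\xi_i\psi_A(x_i)\Big\|\le|\xi_0|+\Big(\sum_{i,j\ge0}\xi_i\xi_je^{-\|x_i-x_j\|_A}\Big)^{1/2}.$$

For $r\ge0$ we have the classical identities
$$e^{-r}=\int_0^\infty e^{-sr^2}e^{-1/(4s)}\frac{ds}{2\sqrt\pi s^{3/2}},\qquad r=\int_0^\infty(1-e^{-sr^2})\frac{ds}{2\sqrt\pi s^{3/2}}.$$
Gaussian kernels are positive semidefinite, $e^{-1/(4s)}\le1$, and $\sum_{i\ge0}\xi_i=0$. Hence
$$\sum_{i,j\ge0}\xi_i\xi_je^{-\|x_i-x_j\|_A}\le-\sum_{i,j\ge0}\xi_i\xi_j\|x_i-x_j\|_A .$$

Let $v\sim N(0,A)$, so that $\|z\|_A=\sqrt{\pi/2}\,\mathbb E|v^\top z|$. The right side equals $\sqrt{2\pi}\,\mathbb E_vQ(v)$, where
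$$Q(v)=\sum_{i,j\ge1}\xi_i\xi_j\,k(v^\top x_i,v^\top x_j).$$
The function $Q$ is nonnegative and positively homogeneous of degree one, and $\mathbb E\|v\|_2\le1$. Thus $\mathbb E_vQ(v)\le\sup_{\|w\|_2\le1}Q(w)$, uniformly in $A$. By (1.2),
$$\widehat G(\mathcal L)\le n^{-1/2}+(2\pi)^{1/4}\,\widehat G(\mathcal F).$$
Now apply Theorem 5.1.

**Lower bound.** Let $N=\min(d,n)$. Given $\sigma\in\{\pm1\}^N$, put $w=N^{-1/2}\sum_j\sigma_je_j$ and $A=ww^\top$. Let $\psi_\pm$ be the feature vectors of points with $w^\top x=\pm N^{-1/2}$.

The function $(\psi_+-\psi_-)/\|\psi_+-\psi_-\|$ has unit norm, and its value at $e_j$ is
$$\sigma_j\sqrt{\big(1-e^{-2/\sqrt N}\big)/2}.$$
The square root is at least $N^{-1/4}/2$. Lemma A.2 gives $M_n(\mathcal L)\ge\rho(n,d)/32$. ∎

### A.6 Proof of Theorem 5.3

Each $\mathcal F_L$ is symmetric. Theorem 4.1(a) therefore gives
$$\widehat G(\mathcal F_{L+1})/5\le\big(\widehat G(\mathcal F_L)/5\big)^{1/2}.$$
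Iterating from Theorem 5.1 yields $G_n(\mathcal F_L)\le5(C\rho/5)^{2^{1-L}}\le\max\{5,C\}\,\rho^{2^{1-L}}$.

By Lemma A.3(ii), $\mathcal F_1$ shatters $n$ points at scale $\gamma^{(1)}=\tau\rho/12$. By Lemma A.1(ii), $\mathcal F_L$ shatters the same points at a scale $\gamma^{(L)}$ satisfying $2\gamma^{(L+1)}=(2\gamma^{(L)})^{1/2}$. Hence
$$\gamma^{(L)}=\tfrac12(\tau\rho/6)^{2^{1-L}}\ge\tfrac1{12}(\tau\rho)^{2^{1-L}}.$$
Apply Lemma A.2 with $N=n$. ∎

### A.7 Proof of Corollary 6.1

We use the standard convexity argument for norm penalties (Bach, 2024). If $\Omega(f)\le3D$, then $|f-f^*|\le4D$ on the domain. By symmetrization, contraction and McDiarmid's inequality, with probability at least $1-\delta$,
$$\sup_{\Omega(f)\le3D}\big\{(R-\widehat R)(f)-(R-\widehat R)(f^*)\big\}\le3D\sqrt{2\pi}\,G_n(\mathcal F^{(p)})+4D\sqrt{\frac{2\log(1/\delta)}n}.$$
By Theorem 5.1, the right side is at most $\lambda D$. We work on this event.

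Suppose $\Omega(\hat f_\lambda)>3D$. Some $f$ on the segment from $f^*$ to $\hat f_\lambda$ has $\Omega(f)=3D$. Convexity gives $\widehat R(f)+3\lambda D\le\widehat R(f^*)+\lambda D$. Then $R(f)-R(f^*)\le-\lambda D$, contradicting the optimality of $f^*$.

So $\Omega(\hat f_\lambda)\le3D$. Since $\widehat R(\hat f_\lambda)\le\widehat R(f^*)+\lambda D$, the claim follows. ∎

### A.8 Proof of Theorem 6.2

**Upper bound.** The linear interpolant of $g\in\mathcal B$ at the knots in $[-1,1]$ belongs to $\mathcal B_m$, because averaging $g'$ over intervals does not increase its $L_2$ norm. Since $|g(a)-g(b)|\le|a-b|^{1/2}$, the interpolation error on $[-1,1]$ is at most $m^{-1/2}$. Thus every $f^*\in\mathcal F$ is within $m^{-1/2}$ of $\mathcal S_m$, uniformly on the unit ball.

The set $\mathcal B_m$ is the unit ball of a Hilbert space of dimension $2m$, and its members are $\sqrt m$-Lipschitz. For $g,\tilde g\in\mathcal B_m$ and $t,\tilde t\in[-1,1]^n$, it follows that
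$$\sum_i\big(g(t_i)-\tilde g(\tilde t_i)\big)^2\le2m\|t-\tilde t\|_2^2+2n\|g-\tilde g\|^2 .$$

Take $t=(w^\top x_i)_{i\le n}$, and let $\zeta$ be a standard Gaussian vector of that Hilbert space, independent of $\xi$. Compare with the process $\sqrt{2m}\,\xi^\top t+\sqrt{2n}\,\langle\zeta,g\rangle$. Since $\mathbb E\|\sum_i\xi_ix_i\|_2\le\sqrt n$, Sudakov–Fernique gives
$$\widehat G(\mathcal S_m)\le\frac{\sqrt{2mn}+\sqrt{4mn}}n\le4\sqrt{m/n}.$$
Also $\mathcal S_m\subset\mathcal F$, so $\widehat G(\mathcal S_m)\le C\rho(n,d)$.

The squared loss is 4-Lipschitz on the relevant range. By (2.1),
$$\mathcal E(\hat f)\le\frac1m+C\min\big\{\rho(n,d),\sqrt{m/n}\big\}.$$
With $m=\lceil1/\rho_{\rm sq}\rceil$, this is at most $C\rho_{\rm sq}$.

**Lower bound.** If $d\ge n^{2/3}$, apply Lemma A.3(i) with $N=\lceil n^{2/3}\rceil$. Both $\gamma^2$ and $N/n$ are at least $cn^{-1/3}$.

If $d<n^{2/3}$, apply Lemma A.3(ii) with $N=\lceil d^{1/4}\sqrt n\rceil$, which lies in $(d,n]$. Then $\gamma^2=\tau^2\sqrt d/(144N)\ge c\tau^2\rho(n,d)$ and $N/n\ge\rho(n,d)$.

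In both cases Lemma A.2 completes the proof. ∎

### A.9 Proof of Proposition 6.3

Write $\rho=\rho(n,d)$ and $m=\min(d,n)$.

**Case $\lambda\ge\rho/4$.** Let $(X,Y)=(e_1,1)$ with probability $\theta=\rho/16$, and $(0,0)$ otherwise. This law belongs to $\mathcal P$.

Let $\hat\theta$ be the empirical frequency of $e_1$. By Markov's inequality, $\hat\theta\le2\theta\le\lambda/2$ with probability at least $1/2$. Since $\Omega(f)\ge|f(e_1)|$, the objective at $f$ is at least
$$\hat\theta\,(1-f(e_1))^2+\lambda|f(e_1)|.$$
On the event above, this exceeds the objective at $f=0$ unless $f(e_1)=0$. Hence $\hat f_\lambda(e_1)=0$ on that event, and the risk is at least $\theta/2=\rho/32$.

**Case $\lambda<\rho/4$.** Let $X$ be uniform on $e_1,\dots,e_m$, and let $Y$ be an independent random sign. Then $f^*=0$. Let $n_j$ count the observations at $e_j$, and let $S_j$ be the sum of their responses.

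For $\phi\in\mathcal F$ and $s>0$ we have $\Omega(\hat f_\lambda+s\phi)\le\Omega(\hat f_\lambda)+s$. Letting $s\to0$, optimality of $\hat f_\lambda$ implies
$$\frac2n\sum_j\big(S_j-n_j\hat f_\lambda(e_j)\big)\phi(e_j)\le\lambda .$$
Choosing $\phi$ by Lemma A.3(i) gives
$$\sum_j\big|S_j-n_j\hat f_\lambda(e_j)\big|\le\lambda nm^{1/4}\le\frac{\sqrt{nm}}4 .$$

Put $\mu=n/m\ge1$. Then $\mathbb ES_j^2=\mu$, $\mathbb ES_j^4\le4\mu^2$ and $\mathbb En_j^2\le2\mu^2$. By (A.1), $\sum_j\mathbb E|S_j|\ge\sqrt{nm}/2$. The triangle inequality and Cauchy–Schwarz now give
$$\frac{\sqrt{nm}}4\le\mathbb E\sum_jn_j|\hat f_\lambda(e_j)|\le\sqrt2\,n\,\big(\mathbb E\|\hat f_\lambda\|_{L_2(P)}^2\big)^{1/2}.$$
The risk is therefore at least $m/(32n)$. Since $m\ge n^{2/3}$, this is at least $\rho/32$. ∎
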